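# The Rank Budget of a Finite Automaton: Classifying Phase-Plus-Low-Rank Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A delta-rule layer is cheap when each token acts by a diagonal matrix plus a correction of small rank. Semidirect Fourier Delta Attention (SFDA) allows complex phases on the diagonal, and leaves open which finite automata can then be realized with few corrections per token. For linear readout and a fixed alphabet, we determine the required number for every automaton, up to a squared logarithm. If $P_1,\dots,P_m$ are the one-hot transition matrices, put

$$
\kappa=\max\Big\{1,\ \max_i\big(\operatorname{rank}P_i-\operatorname{rank}P_i^2\big),\ \max_{i,j}\ \max_{t=1,2,4,\dots}\frac{\operatorname{rank}[P_i^t,P_j^t]}{t}\Big\}.
$$

Every realization, in any dimension, needs at least $\kappa/8$ phase-plus-rank-one steps per token. Conversely, $O(\kappa\log^2 2\kappa)$ steps suffice, with a constant independent of the number of states. The central technical result is a structure theorem: after deleting $O(\kappa\log^2 2\kappa)$ states, a reversible automaton embeds in a disjoint union of products of cyclic counters. One of these logarithms is necessary. For symmetric and nonabelian simple transition groups, we also determine the budget up to logarithms when the layer has arbitrarily many heads and an arbitrary robust decoder.

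## 1 Introduction

Dense transition matrices can represent any finite automaton, but they are expensive to compose. Diagonal transitions are cheap, but they commute. Kimi Delta Attention (Kimi Team, 2025) and SFDA (Zhang, 2026) lie between these extremes. With $C$ primitive steps per token, kernel-compatible SFDA has the form

$$
S_t=A_{\sigma_t}S_{t-1}+B_{\sigma_t},\qquad
A_\sigma=\prod_{c=1}^{C}\big(\Lambda_{\sigma,c}-u_{\sigma,c}v_{\sigma,c}^*\big),
\tag{1}
$$

where each $\Lambda_{\sigma,c}$ is diagonal with entries in the closed unit disc. The budget $C$ multiplies the number of steps that the chunk kernel must process.

Zhang (2026) gives budget-one realizations of product counters and registers, and poses the classification of general automata as an open problem. We study its quantitative form:

> Given a finite automaton, how many phase-plus-rank-one steps per token does it need?

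The answer cannot be read from the individual transitions. Each permutation matrix is diagonalizable, but (1) needs one basis for all symbols, in a space of unrestricted dimension. The commutators $[P_i,P_j]$ do not suffice either. Section 6 gives two permutations of $n$ states whose commutator has rank two and whose budget is $\Omega(\sqrt n)$.

We show that there are only two obstructions. The first is the growth rate of the commutators of powers. The second is the number of nontrivial Jordan blocks at zero.

**Contributions.**

1. We prove that the budget of every finite automaton under linear readout lies between $\kappa/8$ and $O(\kappa\log^2 2\kappa)$. The upper bound uses dimension $n$, and the lower bound holds in every dimension. The invariant $\kappa$ is computable in $O(m^2n\log n)$ operations.
2. We describe the reversible automata of small budget. They are pieces of product counters joined through a small set of exceptional states. They also have norm-preserving tied realizations with $\beta\in\{0,2\}$.
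3. For transition group $A_N$ or $S_N$, we show that the same invariant governs arbitrary robust decoders, for any width and any number of heads. For every other nonabelian simple group, the budget is a minimal representation degree, up to a logarithm.
4. We give examples showing that powers are needed in $\kappa$, and that the structure theorem is within one logarithm of optimal.

## 2 Background

### 2.1 Automata as matrices

An automaton $\mathcal A$ has a set $Q$ of $n$ states and transition maps $f_1,\dots,f_m:Q\to Q$. All states are reachable from the initial state. The automaton is *reversible* if every $f_i$ is a permutation, and the $f_i$ then generate its *transition group*.

We assume $m\ge2$, adding an identity symbol if necessary. Constants in $O(\cdot)$ depend only on $m$, and logarithms have base two.

For a map $f$, define $P_fe_q=e_{f(q)}$, and write $P_i=P_{f_i}$. Let $d_H(f,g)$ be the number of points at which $f$ and $g$ differ.

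**Lemma 2.1 (Rank of a difference).** Let $\Delta$ consist of the values $f(q)$ and $g(q)$ at the points where $f(q)\ne g(q)$. Then

$$|\Delta|/2\le\operatorname{rank}(P_f-P_g)\le|\Delta|.$$

For permutations, $|\Delta|=d_H(f,g)$.

*Proof.* The nonzero rows and columns form the oriented incidence matrix of a graph on $\Delta$ without isolated vertices. Its rank is $|\Delta|$ minus the number of components. Two permutations map their disagreement set onto the same set, which gives the last claim. ∎

### 2.2 The rank budget inside a chunk

Suppose each of $t$ matrices is diagonal plus rank at most $k$. By telescoping, their product differs from the product of the diagonal parts by rank at most $tk$. This is the rank-budget bound of Zhang (2026).

A column of the state in (1) evolves by $z\mapsto A_iz+b_i$. The corresponding linear map $\widehat A_i$ on $(z,1)$ is diagonal plus rank at most $C+1\le2C$. Since diagonal matrices commute,

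$$
\operatorname{rank}[\widehat A_i^{\,t},\widehat A_j^{\,t}]\le 8tC,
\qquad [M,M']:=MM'-M'M.
\tag{2}
$$

## 3 Budgets and Flat Memory

A *head of budget* $C\ge1$ is a recurrence (1) on $\mathbb C^{d\times d_v}$ with a fixed initial state. Its parameters depend only on the current symbol.

**Definition 3.1 (Linear budget).** $C(\mathcal A)$ is the least budget of a head with $d_v=1$ and any $d$ for which a fixed linear map $\Pi$ satisfies $\Pi S_t=e_{q_t}$ on every input. Here $q_t$ is the automaton state.

**Definition 3.2 (Robust budget).** A finite collection of heads *robustly tracks* $\mathcal A$ if its reachable joint states are bounded, and inputs leading to different automaton states give joint states at distance bounded away from zero. $C_{\rm rob}(\mathcal A)$ is the least per-head budget of such a collection, with no restriction on $d$, $d_v$ or the number of heads.

Robust tracking includes every model with finitely many reachable states from which some decoder recovers $q_t$.

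**Definition 3.3 (Obstruction rate).** With $\nu(M)=\operatorname{rank}M-\operatorname{rank}M^2$, set

$$
\kappa=\max\Big\{1,\ \max_i\nu(P_i),\ \max_{i,j}\ \max_{t=1,2,4,\dots}t^{-1}\operatorname{rank}[P_i^t,P_j^t]\Big\}.
$$

Only $t<n$ matters. Repeated squaring and the graph in Lemma 2.1 compute $\kappa$ in $O(m^2n\log n)$ operations. The definition applies to any tuple of maps, without reachability.

**Definition 3.4 (Flat sets and defect).** Let $a_1,\dots,a_m$ be permutations of a finite set $X$, and let $\varepsilon_1,\dots,\varepsilon_m$ be the standard basis of $\mathbb Z^m$. A *walk in* $T\subseteq X$ is a sequence of steps $x\mapsto a_i^{\pm1}x$ that stays in $T$. Its *displacement* is the sum of the corresponding vectors $\pm\varepsilon_i$.

The set $T$ is *flat* if every walk in $T$ of displacement zero is closed. The *defect* $\delta$ is the minimum of $|X\setminus T|$ over flat sets $T$.

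Subsets of flat sets are flat. Proposition 4.4 identifies flat sets with pieces of product counters.

## 4 Main Classification Theorems

**Theorem 4.1 (Budget of an arbitrary automaton).** There is a constant $c_m$ such that every automaton on $m$ symbols satisfies

$$
\kappa/8\ \le\ C(\mathcal A)\ \le\ c_m\,\kappa\log^2(2\kappa).
$$

The upper bound is achieved in dimension $d=n$, without additive writes.

**Theorem 4.2 (Structure of reversible memory).** Any $m$ permutations of a finite set satisfy

$$
\delta=O\big(\kappa\log^2(2\kappa)\big)
\qquad\text{and}\qquad
\kappa\le\max\{1,5\delta\}.
$$

*Proof sketch.* Binary counting produces maps $\mathbb Z^m\to X$ that respect most transitions. At each scale $r$, these supply consistent local coordinates outside a set of size $O(\kappa r\log 2r)$ and boundary $O(\kappa\log 2r)$. Once $r$ is a large multiple of $\kappa\log2\kappa$, each region with coordinates is either essentially one-dimensional or too large for the exceptional set to leave a hole of size comparable to $r$. In both cases it is flat. The remainder is cut into flat pieces at $O(\log2\kappa)$ smaller scales. Appendix A contains the full proof. ∎

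We now deduce Theorem 4.1.

### 4.1 A lower bound in every dimension

**Proposition 4.3.** $\kappa\le8\,C(\mathcal A)$.

*Proof.* Let $W$ be the span of the reachable vectors $(S_t,1)$ in a realization of budget $C$. It is invariant under every $\widehat A_i$. The readout maps $W$ onto $\mathbb C^Q$ and intertwines $\widehat A_i$ with $P_i$. Hence (2) gives $\operatorname{rank}[P_i^t,P_j^t]\le8tC$.

Since $\nu(M)=\dim(\ker M\cap\operatorname{im}M)$, restriction to an invariant subspace cannot increase $\nu$. Since $\nu(M)=\nu(M^\top)$, neither can passage to a quotient. Moreover, $\nu$ vanishes on diagonal matrices and changes by at most $3k$ under a perturbation of rank $k$. Thus $\nu(P_i)\le\nu(\widehat A_i)\le6C$. ∎

The argument applies to any complex diagonal-plus-low-rank transitions. For a linear readout from $h$ heads with $d_v$ columns each, vectorizing the state gives $\kappa\le8hd_vC$.

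### 4.2 From flat sets to phases

**Proposition 4.4 (Counters with exceptional states).** Let $a_1,\dots,a_m$ have defect $\delta$, attained by $T$.

1. Each connected component of $T$ embeds in a finite abelian group so that, on transitions inside the component, each $a_i$ is a translation.
2. In one basis of $\mathbb C^X$, every $P_{a_i}$ is a diagonal matrix of roots of unity plus a matrix of rank at most $2\delta$.
3. In some finite dimension, there is a linear realization using at most $\max\{1,2\delta\}$ tied steps $(I-\beta kk^*)\Lambda$ per symbol, with $\|k\|=1$, $\beta\in\{0,2\}$ and $\Lambda$ diagonal unitary.

*Proof.* (1) Fix a base point of the component, and let $L\le\mathbb Z^m$ be the group of displacements of closed walks there. Map $x$ to the displacement of a walk from the base point to $x$, modulo $L$. Two points with the same image are joined by a walk of displacement zero, so this map is injective. Since $\mathbb Z^m/L$ is residually finite, the map stays injective in some finite quotient $K$. Let $g_i\in K$ be the image of $\varepsilon_i$.

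(2) For a component $T_0\subseteq K$, the character matrix $(\chi(x))_{\chi\in\widehat K,\,x\in T_0}$ has independent columns. Select rows that form an invertible matrix $F$, and put $\Lambda_i=\operatorname{diag}(\chi(g_i))$ over those rows. Then $\Lambda_iFe_x=Fe_{a_ix}$ whenever $x,a_ix\in T_0$. Take direct sums over the components, with identity blocks on $X\setminus T$. The resulting matrix $FP_{a_i}-\Lambda_iF$ has at most $2\delta$ nonzero columns.

(3) Let $Y\supseteq X$ be the disjoint union of the groups $K$ and the deleted states. Extend the translations to $Y$ by fixing the deleted states. They commute, and the $i$th one agrees with $a_i$ at all but $2\delta$ points of $X$.

Each wrong value can be corrected by one transposition without disturbing a correct value. So $a_i$ extends to a permutation of $Y$ that is a translation followed by at most $2\delta$ transpositions. A unitary Fourier transform diagonalizes all the translations. Each transposition is a reflection $I-2kk^*$ in every orthonormal basis. ∎

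### 4.3 Automata with merges

Put $I_i=f_i(Q)$. The *type* of a state $q$ is $\{i:q\in I_i\}$. Let $Q_\tau$ be the set of states of type $\tau$.

Write $M\approx M'$ if $\operatorname{rank}(M-M')=O(\kappa)$. This relation is preserved under a number of sums and products bounded in terms of $m$.

**Proposition 4.5 (Reduction to reversible strata).** For $i\in\tau$ there are permutations $a_{i,\tau}$ of $Q_\tau$ such that each tuple $(a_{i,\tau})_{i\in\tau}$ has obstruction rate $O(\kappa)$, and the following holds. Let $N_i$ act on $\mathbb C^{Q_\tau}$ by $a_{i,\tau}$ if $i\in\tau$, and by zero otherwise. Then one invertible matrix $\Theta'$ satisfies $\Theta'^{-1}P_i\Theta'\approx N_i$ for all $i$.

*Proof.* **The permutations.** Since $|I_i|-|f_i(I_i)|=\nu(P_i)\le\kappa$, some permutation $\tilde f_i$ of $I_i$ agrees with $f_i$ at all but $\kappa$ points.

If $q=f_j(p)$, then either $f_i(q)=f_jf_i(p)\in I_j$, or $f_i(q)$ lies in the set $\Delta$ of Lemma 2.1 for $f_if_j$ and $f_jf_i$. That set has size at most $2\kappa$. Hence $\tilde f_i$ moves at most $3\kappa$ points out of $I_i\cap I_j$, and equally many into it. It therefore changes the type of $O(\kappa)$ points. For $i\in\tau$, we can thus choose a permutation $a_{i,\tau}$ of $Q_\tau$ that agrees with $f_i$ outside $O(\kappa)$ points.

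Fix $i,j\in\tau$ and drop the subscript $\tau$. The permutations $a_i^ta_j^t$ and $a_j^ta_i^t$ agree with the corresponding words in $f_i,f_j$ outside $O(\kappa t)$ starting points. At any other point where they differ, the value of $a_i^ta_j^t$ lies in the set $\Delta$ for those words, which has size at most $2\kappa t$. By injectivity, the two permutations differ at $O(\kappa t)$ points. This proves the rate bound.

**Almost commuting idempotents.** Let $\pi_i$ be the identity on $I_i$ and equal to $\tilde f_i^{-1}f_i$ elsewhere. Let $E_i,P_i',G_i$ be the matrices of $\pi_i$, $\tilde f_i\pi_i$ and $\tilde f_i^{-1}\pi_i$. Then

$$
P_i'\approx P_i,\qquad G_iP_i'=P_i'G_i=E_i,\qquad E_iP_i'=P_i'E_i=P_i'.
$$

If $[M,P_i]\approx0$, then

$$
E_iM(I-E_i)=G_iP_i'M(I-E_i)\approx G_iMP_i'(I-E_i)=0.
$$

Symmetrically, $(I-E_i)ME_i\approx0$, so $[M,E_i]\approx0$. Apply this first to $M=P_j$ and then to $M=E_j$. It follows that all the $P_i$ and $E_j$ commute up to $\approx$.

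**The change of basis.** Let $J_\tau$ be the coordinate projection onto $Q_\tau$. With products in increasing index order, put

$$
\Theta_\tau=\prod_{j\notin\tau}(I-E_j),\qquad
E_\tau=\prod_{i\in\tau}E_i,\qquad
\Theta=\sum_\tau\Theta_\tau J_\tau .
$$

If $i\notin\tau$, then $P_i\Theta_\tau\approx0$. If $i\in\tau$, then $P_i\Theta_\tau J_\tau\approx\Theta_\tau P_iJ_\tau\approx\Theta_\tau J_\tau N_i$. Therefore $P_i\Theta\approx\Theta N_i$.

For $\tau'\ne\tau$ we have $\Theta_\tau J_{\tau'}E_\tau\approx0$. Indeed, $J_{\tau'}E_i=0$ for $i\in\tau\setminus\tau'$, and $(I-E_j)J_{\tau'}=0$ for $j\in\tau'\setminus\tau$. Expanding $I=\prod_i\big(E_i+(I-E_i)\big)$ now gives

$$
I\approx\sum_\tau\Theta_\tau E_\tau\approx\sum_\tau\Theta_\tau J_\tau E_\tau=\Theta\sum_\tau J_\tau E_\tau .
$$

So $\Theta$ has corank $O(\kappa)$, and we may take any invertible $\Theta'\approx\Theta$. ∎

### 4.4 From rank to primitive steps

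**Lemma 4.6 (Factorization).** Suppose $\operatorname{rank}(M-\Lambda)\le k$, where $\Lambda$ is diagonal with entries in the closed unit disc. Then $M$ is a product of at most $6k+1$ primitive steps.

*Proof.* First consider $I+U$ with $\operatorname{rank}U=s$. Choose a basis that starts with a basis of $\ker U$ and makes $I+U$ upper triangular. Let $M_j$ be the identity with its $j$th column replaced by that of $I+U$. Then $I+U=M_d\cdots M_{d-s+1}$. Each factor is the identity plus rank at most one, in every basis.

For general $M$, change at most $k$ diagonal entries of $\Lambda$ to $0$ or $1$ to obtain $\Lambda'$ of the same rank as $M$. The kernels $K$ of $M$ and $K'$ of $\Lambda'$ have equal dimension, and $K\cap K'$ has codimension at most $2k$ in each. Choose a common complement $W$. Let $T$ fix $W\oplus(K\cap K')$ pointwise and map $K$ onto $K'$. Then $T$ is invertible and $\operatorname{rank}(T-I)\le2k$.

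The matrix $M-\Lambda'T$ has rank at most $4k$ and vanishes on $\ker(\Lambda'T)=K$. It therefore equals $U\Lambda'T$ for some $U$ of rank at most $4k$. So $M=(I+U)\Lambda'T$, and the first paragraph factors the two outer terms. ∎

*Proof of Theorem 4.1.* Proposition 4.3 is the lower bound. For the upper bound, apply Theorem 4.2 and Proposition 4.4(2) to each of the at most $2^m$ strata of Proposition 4.5, padding each tuple with identities. Zero blocks are diagonal in every basis. We obtain one basis of $\mathbb C^Q$ in which every $P_i$ is diagonal plus rank $O(\kappa\log^22\kappa)$, and the diagonal entries are zero or roots of unity. Apply Lemma 4.6. ∎

**Corollary 4.7 (Bounded budget).** A family of automata over a fixed alphabet has bounded linear budget if and only if $\kappa$ is bounded. For reversible automata, this holds if and only if the defect is bounded.

## 5 Compact Expressivity with Arbitrary Decoders

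A nonlinear decoder allows many hidden states to encode one automaton state, and it can combine information from several heads. The readout argument of Proposition 4.3 then no longer applies.

For a nonabelian finite simple group $S$, let $D(S)$ be the least $D$ such that a finite subgroup of $\mathrm{GL}_D(\mathbb C)$ maps onto $S$.

**Theorem 5.1 (Symmetric and simple transition groups).** Let $\mathcal A$ be reversible with transition group $G$.

1. Suppose $G$ is $A_N$ or $S_N$ with $N\ge5$. Let $\kappa_{\rm nat}$ be the obstruction rate of the symbols acting on $\{1,\dots,N\}$. Then
$$
\kappa_{\rm nat}/600\le C_{\rm rob}(\mathcal A)\le c_m\,\kappa_{\rm nat}\log^2(2\kappa_{\rm nat}).
$$
2. If $G$ is any other nonabelian simple group, then for an absolute constant $c>0$,
$$
c\,D(G)/\log D(G)\le C_{\rm rob}(\mathcal A)\le D(G).
$$

The proof uses two standard facts. A compact monoid $\mathcal M$ has an idempotent $E$ for which $E\mathcal ME$ is a compact group (Hofmann and Mostert, 1966). A compact Lie group has a finite subgroup meeting every connected component (Lee's supplement theorem; see Hofmann and Morris, 2013).

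**Lemma 5.2 (A rank length on the transition group).** A robust tracker of budget $C$ determines a function $\|\cdot\|:G\to\mathbb N$ that is subadditive, is invariant under inversion and conjugation, and has these properties.

1. $\|(f_j^tf_i^t)^{-1}f_i^tf_j^t\|\le8tC$ for all $i,j,t$.
2. If $\langle g_1,\dots,g_k\rangle$ has a nonabelian simple quotient $S$, then $D(S)\le\sum_l\|g_l\|$.

*Proof.* Let $c$ range over all columns of all heads. Let $W_c$ be the span of the reachable vectors $(z,1)$ in column $c$. An input word $w$ acts on $\bigoplus_cW_c$ by a block matrix $M_w$. These matrices are bounded, since each block sends a basis of reachable vectors to reachable vectors. Their closure $\mathcal M$ is a compact monoid.

Fix one input reaching each automaton state. Robustness on continuations of these inputs shows that $w$ and $w'$ act identically on $Q$ whenever $\|M_w-M_{w'}\|_{\rm op}$ is below a fixed threshold. Thus the action on $Q$ extends to a continuous homomorphism $\pi:\mathcal M\to G$.

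Choose $E$ so that $H=E\mathcal ME$ is a group. Since $\pi(E)=1$, we have $\pi(H)=G$. The group $H$ acts faithfully on $\bigoplus_cV_c$, where $V_c=EW_c$. Define

$$
\|g\|=\min_{h\in H,\ \pi(h)=g}\ \max_c\ \operatorname{rank}\big(h|_{V_c}-I\big).
$$

Subadditivity and invariance follow from the same properties of $\operatorname{rank}(h-I)$. For (1), take the lift $(EM_{w'}E)^{-1}(EM_wE)$, where $w,w'$ are the two words in question, and use inequality (2).

For the second property, let $K\le H$ be the closed subgroup generated by minimizing lifts of the $g_l$. It maps continuously onto $S$. Let $K_c$ be the kernel of its action on $V_c$. Each $K_c$ has image $1$ or $S$.

If two normal subgroups map onto $S$, so does their intersection, because it contains their commutator and $S$ is perfect. As $\bigcap_cK_c=1$, some $K_c$ has trivial image. So the image of $K$ in $\mathrm{GL}(V_c)$ maps continuously onto $S$.

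The fixed space of this compact group has codimension at most $\sum_l\|g_l\|$, and the group acts faithfully on an invariant complement. A finite subgroup meeting every component still maps onto $S$. ∎

**Lemma 5.3.** For $k\ge5$, we have $\lfloor k/3\rfloor\le2D(A_k)$.

*Proof.* The group $A_k$ contains $\mathbb Z_3^{\lfloor k/3\rfloor}$. In a finite cover of degree $D$, a Sylow $3$-subgroup of the preimage maps onto this subgroup. Every finite linear $3$-group is monomial in some basis. Its diagonal subgroup needs at most $D$ generators. The quotient is a $3$-subgroup of $S_D$, of order at most $3^D$, and also needs at most $D$ generators. ∎

*Proof of Theorem 5.1.* (1) For the upper bound, apply Theorem 4.1 to the natural action and run it on an invertible $N\times N$ initial state. The state then takes finitely many values and determines the current group element.

For the lower bound, let $g\in G$ move $s$ points. Taking alternate points on its cycles gives a set $U$ with $|U|\ge s/3$ and $U\cap gU=\emptyset$. If $|U|\ge5$, choose generators $x_1,x_2$ of $\mathrm{Alt}(U)\le G$. The element $x_lgx_l^{-1}g^{-1}$ preserves $U$, acts there as $x_l$, and has length at most $2\|g\|$. Lemmas 5.2 and 5.3 give $\lfloor|U|/3\rfloor\le8\|g\|$.

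Including the case $|U|\le4$, we obtain $s\le72\|g\|+12$. For the elements in Lemma 5.2(1), this is at most $600tC$. Lemma 2.1 finishes the proof.

(2) Lift the symbols to a finite cover of degree $D(G)$ and store their running product. By the first paragraph of the proof of Lemma 4.6, each lift takes at most $D(G)$ steps.

For the lower bound, use the classification of finite simple groups and absorb finitely many groups into $c$. We may assume that $G$ has Lie type, of untwisted rank $\ell$. We use three published results, all with absolute constants.

- Every nonidentity element of $G$ has $O(\ell)$ conjugates that generate $G$ (Guralnick and Saxl, 2003).
- $D(G)\ge\min\{p(G),2^k\}$, where $p(G)$ is the least degree of a nontrivial complex projective representation and $k$ is least with $G\le\mathrm{Sp}_{2k}(2)$ (Feit and Tits, 1978).
- $p(G)\ge2^{\Omega(\ell)}$ (Landazuri and Seitz, 1974).

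Since $|G|\ge2^{\Omega(\ell^2)}$, we have $k=\Omega(\ell)$. Hence $\ell=O(\log D(G))$. Some two symbols fail to commute, so Lemma 5.2(1) gives a nonidentity element of length at most $8C$. Applying Lemma 5.2(2) to its generating conjugates gives $D(G)=O(C\log D(G))$. ∎

**Consequence.** By Jordan's theorem, $D(G)\to\infty$ as $|G|\to\infty$. A fixed budget therefore admits only finitely many nonabelian simple groups that are not alternating, whatever generators are used. Also, the lower bounds do not depend on $m$. In particular, the word problem of $S_N$ with every group element as a symbol has robust budget $\Theta(N)$.

## 6 Examples and Sharpness

| Automaton | $\kappa$ | Reason |
|---|---|---|
| Saturating up/down counter | at most $2$ | The two orders of $t$ moves differ at no more than $2t$ states. |
| $N\times N$ grid with walls | $\Theta(N)$ | Here $\nu=N$, and the commutators have rank at most $2tN$. |
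| $x\mapsto x+1$ on $\mathbb Z_n$, and one transposition | at most $4$ | Only $t=1$ contributes. |
| The previous automaton with $x\mapsto-x$ added | $\Theta(n)$ | Rotation and reversal fail to commute at every state. |

The last two automata have the same transition group $S_n$. By Theorem 5.1, adding the reversal raises the budget from constant to linear under every robust decoder.

**Proposition 6.1 (Powers and logarithms are needed).** Among reversible automata on two symbols:

1. there is a family with $\operatorname{rank}[P_1,P_2]=2$ and $C(\mathcal A)=\Omega(\sqrt n)$;
2. there is a family with $\kappa\to\infty$ and $\delta=\Omega(\kappa\log\kappa)$.

*Proof.* Mark a positive even number of unit squares of the torus $\mathbb Z_{4N}^2$. Joining them in pairs by dual paths gives a $\mathbb Z_2$ labeling of the edges whose sum around a unit square is odd exactly when that square is marked. Take the state set $\mathbb Z_{4N}^2\times\mathbb Z_2$. Each symbol moves along one axis and adds the label of the traversed edge. Then $a_1^ta_2^t$ and $a_2^ta_1^t$ differ exactly where the corresponding $t\times t$ square contains an odd number of marks.

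(1) Use two antipodal marks. The rank at $t=1$ is two. For a power of two $t\in(N/2,N]$, there are $2t^2$ squares containing exactly one mark. Hence $\kappa=\Omega(N)$.

(2) Let $N=3^J$. Mark the squares whose lower left corners are

$$
\sum_{j<J}3^jv_j,\qquad v_j\in\{(0,0),(2,0),(0,2)\},
$$

and one more at $(2N,2N)$. For each $j\le J$, the first $N$ marks form $N/3^j$ clusters of $3^j$ marks. These clusters lie in squares of side $3^j$ at mutual sup-distance at least $3^j$.

For $t\le N$, choose $3^j\in[t,3t)$. Then $O(Nt)$ squares of side $t$ contain a mark. For $t>N$, there are only $O(Nt)$ states. Together with the case $t=1$, this gives $\kappa=\Theta(N)$.

For $1\le j\le J$, surround each cluster square by the square loops at integer distances strictly between $3^{j-1}/2$ and $3^j/2$. These $JN/3$ loops are pairwise disjoint, and each encloses an odd number of marks. Each therefore lifts to a walk of displacement zero that is not closed. A flat set must omit a state above every loop, so $\delta\ge JN/3$. ∎

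## 7 Related Work

**Delta-rule state tracking.** Grazzi et al. (2025) and Siems et al. (2025) realize finite groups by products of Householder transformations. Several rank-one layers can simulate arbitrary automata (Peng et al., 2025; Merrill et al., 2026). Siems et al. (2026) exclude one-layer $S_5$ tracking for signed KDA under finite reachability. Their argument uses the scarcity of complex eigenvalues, which fails once phase gates are allowed. Our bounds cover phase gates and depend on the given generators, although our constants do not decide small cases such as $S_5$. The model and the open problem come from Zhang (2026).

**Diagonal and block transitions.** Shakerinava et al. (2026) classify the groups tracked by diagonal layers at finite precision. Rochau (2026a) characterizes diagonal-equivalent models by commutation and diagonalizability, and the two terms of $\kappa$ measure the failure of those conditions. Rochau (2026b) characterizes bounded continuous trackers by block size through finite linear covers. Lemma 5.2 is a counterpart for rank. Chen et al. (2026) study the rank distance of one matrix from the diagonal matrices. Lower bounds through commutator rank go back to Strassen (1983).

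**Almost commuting transformations.** Arzhantseva and Păunescu (2015) prove that almost commuting permutations are near commuting ones, and Becker and Mosheiff (2021) obtain a polynomial rate by tiling. Elek and Grabowski (2021) treat unitary and self-adjoint matrices in the rank metric. These results bound the correction by a fraction of $n$. Theorem 4.2 allows extra states and gives a bound that is independent of $n$ and nearly optimal on every instance. Cornulier (2019) studies qualitative versions with finitely many defects on infinite sets.

**Borrowed techniques.** The majority arrows in Appendix A are related to the groupoids of Becker and Chapman (2023). The appendix also uses Vitali covering, the coarea formula, the Steinitz lemma, and random ball partitions in the style of Calinescu et al. (2005). Proposition 4.5 is an approximate form of Möbius inversion in semigroup algebras (Steinberg, 2006). The displacement argument in Theorem 5.1 is standard for conjugation-invariant norms (Burago et al., 2008).

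## 8 Limitations and Open Problems

**Nonlinear decoders are not classified in general.** Theorem 4.1 covers every automaton, but its readout forces $d\ge n$. Nonlinear decoding can be much cheaper. For example, the walled grid is a pair of saturating counters. Theorem 5.1 handles this freedom only for symmetric and nonabelian simple groups.

**A logarithmic gap remains.** The largest defect at a given rate lies between orders $\kappa\log\kappa$ and $\kappa\log^2\kappa$. We do not know whether $C(\mathcal A)=O(\kappa)$. Our upper-bound constants grow at least exponentially with the alphabet size.

**Stability has a cost.** The realization in dimension $n$ may be ill-conditioned and may use expansive steps. The norm-preserving realization of reversible automata uses extra dimensions and $\beta=2$. That value satisfies the stability condition of Zhang (2026), but lies outside its sigmoid parameterization.

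**The results concern one layer.** Gates computed from a convolution window or from earlier layers are not covered. We make no claim about training.

## Appendix A: Full Proof of the Structure Theorem

Fix permutations $a_1,\dots,a_m$ of $X$. By Lemma 2.1,

$$
d_H(a_i^ta_j^t,\,a_j^ta_i^t)\le2\kappa t\qquad(t=1,2,4,\dots).
\tag{3}
$$

An *edge* is a pair $(x,i)$, joining $x$ to $a_ix$. We write $\partial Z$ for the set of edges with exactly one end in $Z$, both in $X$ and in $\mathbb Z^m$. Let $|u|$ be the sup norm, let $\mathsf B(u,\ell)=\{v\in\mathbb Z^m:|v-u|\le\ell\}$, and let $\mathsf B(\ell)=\mathsf B(0,\ell)$.

### A.1 Charts and exceptional states

A *chart* is any map $\phi:\mathbb Z^m\to X$. A site $u$ is a *fault* if $\phi(u\pm\varepsilon_i)\ne a_i^{\pm1}\phi(u)$ for some $i$ and sign. A site $u$ is *$(r,\xi)$-regular* if $\mathsf B(u,\ell)$ contains at most $\xi\ell^{m-1}$ faults for every integer $1\le\ell\le r$. When $\xi<1$, a regular site is not a fault. Fix

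$$
\gamma=3^{-m-1},\qquad\eta=\frac{\gamma}{8m},\qquad\eta_+=\frac{\eta}{2(300m^2)^m}.
$$

Let $\Omega_r$ be the set of values that charts take at $(2r,\eta)$-regular sites. Define $\Omega_r^+\subseteq\Omega_r$ in the same way, using $(4r,\eta_+)$-regular sites.

**Lemma A.1 (Binary coordinates).** For $N=2^J$, there are permutations $g_u$, indexed by $u\in\{0,\dots,N-1\}^m$, such that for each $i$,

$$
\sum_{u:\,u_i<N-1}d_H(g_{u+\varepsilon_i},\,a_ig_u)\le4m\kappa JN^m.
$$

*Proof.* Let $u_{i,j}$ be the $j$th binary digit of $u_i$. Put

$$
h_j=a_1^{2^ju_{1,j}}\cdots a_m^{2^ju_{m,j}},\qquad g_u=h_0h_1\cdots h_{J-1}.
$$

We transform $a_ig_u$ into $g_{u+\varepsilon_i}$ by carrying. At level $j$, a factor $a_i^{2^j}$ stands immediately to the left of $h_j$. If $u_{i,j}=0$, move it to its place in $h_j$ and stop. Otherwise move it, and the copy already in $h_j$, to the right end of $h_j$. There they form $a_i^{2^{j+1}}$.

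Level $j$ uses at most $2m$ swaps. By (3) and bi-invariance of $d_H$, each costs at most $2\kappa2^j$. The carry reaches level $j$ for at most a fraction $2^{-j}$ of all sites. Sum over $j$. ∎

**Lemma A.2 (Covering irregular sites).** Suppose a chart has $k$ faults within distance $r$ of a box $D$. The sites of $D$ that are not $(r,\xi)$-regular lie in a set $W\subseteq D$ with

$$
|W|\le5^mrk/\xi,\qquad|\partial W|\le2m\,5^{m-1}k/\xi.
$$

*Proof.* For each irregular site, choose a box $\mathsf B(u,\ell)$ that violates regularity. Greedily select disjoint boxes $\mathsf B(u_j,\ell_j)$ in order of decreasing radius. Then $\sum_j\ell_j^{m-1}\le k/\xi$, and the boxes $D\cap\mathsf B(u_j,2\ell_j)$ cover the irregular sites. They have sides at most $5\ell_j$. Let $W$ be their union. ∎

**Lemma A.3 (Exceptional set).** For each integer $r\ge1$, there is a set $Z_r\supseteq X\setminus\Omega_r^+$ with

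$$
|Z_r|=O(\kappa r\log2r),\qquad|\partial Z_r|=O(\kappa\log2r).
$$

*Proof.* Put $b=\kappa\log2r$, and apply Lemma A.1 with $16r\le N<32r$. Choose a cube $D$ of $r^m$ sites whose $(4r+1)$-neighborhood lies in $\{0,\dots,N-1\}^m$.

For $y\in X$, extend $u\mapsto g_uy$ arbitrarily to a chart. Let $k_y$ count its faults within distance $4r$ of $D$. Then $\sum_yk_y=O(br^m)$. Let $W_y$ be given by Lemma A.2 with parameters $(4r,\eta_+)$, and define

$$
\mu_y(x)=|\{u\in W_y:g_uy=x\}|,\qquad h=r^{-m}\sum_y\mu_y.
$$

For each $x$, exactly $r^m$ pairs $(u,y)\in D\times X$ satisfy $g_uy=x$. Hence $0\le h\le1$, with $h=1$ outside $\Omega_r^+$. Lemma A.2 gives $\sum_xh(x)=O(rb)$.

The shift $u\mapsto u+\varepsilon_i$ matches sites of $W_y$ above $x$ with sites of $W_y$ above $a_ix$, except when $u$ is a fault or the shift leaves $W_y$. Thus

$$
\sum_x|\mu_y(a_ix)-\mu_y(x)|\le2\big(k_y+|\partial W_y|\big)=O(k_y).
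$$

It follows that

$$
\int_0^1\big|\partial\{h>\theta\}\big|\,d\theta=\sum_{x,i}|h(a_ix)-h(x)|=O(b).
$$

Some $\theta\in[1/2,1)$ therefore gives a set $Z_r=\{h>\theta\}$ with boundary $O(b)$. Its size is at most $2\sum_xh(x)$. ∎

### A.2 Majority arrows

Fix $r$. For each $x\in\Omega_r$, choose a chart $\phi_x$ with $\phi_x(0)=x$ for which $0$ is $(2r,\eta)$-regular. If $x\in\Omega_r^+$, choose it so that $0$ is $(4r,\eta_+)$-regular.

For $x,y\in\Omega_r$ and $|s|\le r$, write $x\xrightarrow{s}y$ if $\phi_x(s+u)=\phi_y(u)$ for a majority of $u\in\mathsf B(r)$. Call $s$ a *loop at* $x$ if $x\xrightarrow{s}x$.

**Lemma A.4 (Arrow rules).**

1. $x\xrightarrow{0}y$ if and only if $x=y$. Also, $x\xrightarrow{\varepsilon_i}a_ix$ whenever both points lie in $\Omega_r$.
2. If $|s|\le r$ and $s$ is $(2r,\eta)$-regular for $\phi_x$, then $x\xrightarrow{s}\phi_x(s)$.
3. If $x\xrightarrow{s}y$, then $y\xrightarrow{-s}x$. If also $y\xrightarrow{s'}z$ and $|s+s'|\le r$, then $x\xrightarrow{s+s'}z$. In particular, $x$ and $s$ determine $y$.
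4. If $s$ is a loop at $x$, $x\xrightarrow{s'}y$ and $|s|+|s'|\le r$, then $s$ is a loop at $y$.
5. If some loops at $x$ and their sum all have norm at most $r/(m+1)$, then the sum is a loop at $x$.

*Proof.* Call a chart *tame at radius* $\ell$ if it has at most $\eta(2\ell)^{m-1}$ faults in $\mathsf B(\ell)$. Suppose two such charts agree on a fraction $p$ of this box, and put $N=2\ell+1$.

Join each ordered pair of sites by the path that corrects coordinates in order. Each edge lies on at most $N^{m+1}$ of these paths. So at least $p(1-p)N^{m-1}$ edges of the box leave the agreement set. The agreeing end of each such edge is a fault of one of the charts. Therefore $p(1-p)\le4m\eta=\gamma/2$, and

$$
p\le\gamma\quad\text{or}\quad p\ge1-\gamma.
\tag{4}
$$

Now suppose both charts are tame at every radius $1,\dots,r$. A set of density at least $1-\gamma$ in $\mathsf B(\ell)$ has density at least $3^{-m}(1-\gamma)>\gamma$ in $\mathsf B(\ell+1)$. Apply this to the agreement set or its complement, starting at $\ell=0$. By (4), the charts agree on a majority of $\mathsf B(r)$ exactly when they agree at $0$.

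The charts $\phi_x$, $\phi_x(\varepsilon_i+\cdot)$, and $\phi_x(s+\cdot)$ for regular $s$ are tame at all these radii. This proves rules 1 and 2.

Every chart $\phi_x(s+\cdot)$ with $|s|\le r$ is tame at radius $r$. By (4), majority agreement is an equivalence relation on these charts. Shifting two of them by the same unit vector changes $p$ by at most $1/(2r+1)<1-2\gamma$. It therefore preserves majority agreement, provided both offsets stay in $\mathsf B(r)$. Shift the pair $\phi_x(s+\cdot),\phi_y$ along a coordinatewise monotone path from $0$ to $-s$, or to $s'$. This proves rule 3.

For rule 4, compose $y\xrightarrow{-s'}x\xrightarrow{s}x\xrightarrow{s'}y$.

For rule 5, use the Steinitz lemma: in any norm on $\mathbb R^m$, vectors of norm at most $\ell$ with sum zero can be ordered so that every partial sum has norm at most $m\ell$ (Grinberg and Sevastyanov, 1980). Append the negative of the sum, order the vectors, and remove the appended one. All partial sums now have norm at most $r$, so rule 3 applies repeatedly. ∎

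### A.3 Small flat pieces

From now on, put $\rho=\lfloor r/(20m^2)\rfloor$.

**Lemma A.5 (Local partition).** Every $Y\subseteq\Omega_r$ has a partition into flat sets that cuts $O(|Y|/r)$ edges with both ends in $Y$.

*Proof.* If $\rho=0$, use singletons. Otherwise, let $T(z,\ell)$ be the set of targets of arrows from $z$ of norm at most $\ell$.

We first show that $T(z,2\rho)$ is flat. Consider a walk $y_0,\dots,y_k$ in it, with steps $d_t$ summing to zero. Choose $z\xrightarrow{s_t}y_t$ with $|s_t|\le2\rho$. Each vector $s_{t-1}+d_t-s_t$ is a loop at $z$ of norm at most $5\rho$. By rule 5, their sum $s_0-s_k$ is a loop. Hence $z\xrightarrow{s_0}y_k$, and $y_k=y_0$.

Choose a maximal set of centers in $Y$ with no two joined by an arrow of norm at most $\rho$. The sets $T(z,\rho)$ then cover $Y$. A point $y$ belongs to at most $4^m$ of the sets $T(z,2\rho)$, because arrows to $y$ from distinct centers have labels more than $\rho$ apart.

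Order the centers and choose $\ell$ uniformly from $\{\rho,\dots,2\rho-1\}$. Assign each point of $Y$ to the first center $z$ whose set $T(z,\ell)$ contains it. If an edge is cut, some $T(z,\ell)$ contains exactly one end. By rules 1 and 3, the shortest arrow from $z$ to that end has norm exactly $\ell$. Each edge is therefore cut with probability at most $2\cdot4^m/\rho$. Some choice of $\ell$ gives the bound. ∎

### A.4 The top scale is flat

The next lemma removes all dependence on $|X|$.

**Lemma A.6 (Global flatness).** If $\rho\ge1$ and $|Z_r|\le2\rho^2$, then $\Omega_r^+$ is flat.

*Proof.* Take a walk $x_0,\dots,x_k$ in $\Omega_r^+$, with $k\ge1$ and steps $d_t$ summing to zero. Let $\mathcal C\subseteq\Omega_r$ consist of the points reachable from $x_0$ by chains of arrows of norm at most $r/2$.

By rule 4, all points of $\mathcal C$ have the same set $\mathcal L$ of loops of norm at most $2\rho$. This set is symmetric. Let $L\le\mathbb Z^m$ be the subgroup it generates.

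**Case 1: $L$ has rank at least $m-1$.** The sup-distance from $s$ to the real span $\mathbb RL$ equals $|\lambda(s)|$ for a linear functional $\lambda$, possibly zero. Since $\mathcal L$ contains a basis of $\mathbb RL$, every point of $\mathbb RL$ is within $m\rho$ of $L$.

Put $\rho'=2m\rho$. Every $s\in\mathbb Z^m$ with $|\lambda(s)|\le1$ is then congruent modulo $L$ to a vector of norm at most $\rho'$. Since $3\rho'\le r/(m+1)$, rule 5 shows that every element of $L$ of norm at most $3\rho'$ is a loop throughout $\mathcal C$.

Consider chains of arrows from $x_0$ to $x_k$ whose labels satisfy

$$
|s_t|\le\rho',\qquad|\lambda(s_t)|\le1,\qquad\sum_ts_t\in L.
$$

The given walk is such a chain. If a chain has at least two arrows, then $\sum_t\lambda(s_t)=0$ forces $\lambda(s_t)\lambda(s_{t+1})\le0$ for some $t$. Hence $|\lambda(s_t+s_{t+1})|\le1$. Choose $s\equiv s_t+s_{t+1}\pmod L$ with $|s|\le\rho'$. The difference is a loop, so the two arrows can be replaced by one arrow labeled $s$.

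Eventually a single arrow remains. Its label lies in $L$ and is a loop at $x_0$. By rule 3, $x_k=x_0$.

**Case 2: $L$ has rank at most $m-2$.** We first show that $\Omega_r^+$ has no large holes.

*Claim.* If $x\in\mathcal C\cap\Omega_r^+$ and $v\in\mathsf B(2\rho)$, then $x\xrightarrow{s}y$ for some $s\in\mathsf B(v,\rho)$ and $y\in\mathcal C\cap\Omega_r^+$.

The chart $\phi_x$ has at most $\eta_+(3r)^{m-1}$ faults in $\mathsf B(3r)$. By Lemma A.2, the number of sites of $\mathsf B(v,\rho)$ that are not $(2r,\eta)$-regular is at most

$$
(15r)^m\,\frac{\eta_+}{\eta}=\frac12\Big(\frac{r}{20m^2}\Big)^m\le\frac12(2\rho+1)^m.
$$

By rules 2 and 3, two regular sites of this box with the same value differ by an element of $\mathcal L$.

Choose two coordinate directions that are independent modulo $\mathbb RL$. In some slice of the box parallel to them, at least half the sites are regular. These sites have distinct values, and there are more than $2\rho^2$ of them. So one value lies outside $Z_r$, and hence in $\Omega_r^+$. Rule 2 gives the arrow, which has norm at most $3\rho\le r/2$. This proves the claim.

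We now contract the walk. Let $p_t=d_1+\dots+d_t$, and obtain $p_t^{(j)}$ by clipping each coordinate of $p_t$ to $[-j,j]$. Changing $t$ or $j$ by one moves $p_t^{(j)}$ by at most one in sup norm. For $j=k,k-1,\dots,0$, we construct points $y_t\in\mathcal C\cap\Omega_r^+$ and sites $v_t\in\mathsf B(p_t^{(j)},\rho)$ with

$$
y_0=x_0,\qquad y_k=x_k,\qquad v_0=v_k=0,\qquad y_{t-1}\xrightarrow{v_t-v_{t-1}}y_t.
$$

For $j=k$, use the walk itself. To pass from $j$ to $j-1$, keep the endpoints, and apply the claim to each interior $y_t$ with $v=p_t^{(j-1)}-v_t$. Replace $y_t$ by the resulting target, and add the label of its arrow to $v_t$. Consecutive new points are joined through the old ones by three arrows of norm at most $3\rho$. These compose by rule 3 to give the required arrow.

At $j=0$, every $v_t$ has norm at most $\rho$. Composing along the chain gives $x_0\xrightarrow{0}x_k$, so $x_0=x_k$. ∎

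### A.5 Combining the scales

*Proof of Theorem 4.2.* By Lemma A.3, the hypotheses of Lemma A.6 hold at some power of two $R=O(\kappa\log2\kappa)$. Put $b=\kappa\log2R=O(\kappa\log2\kappa)$. Define

$$
Y_R=X\setminus Z_R,\qquad
Y_r=(Z_R\cap Z_{R/2}\cap\dots\cap Z_{2r})\setminus Z_r\quad(r=1,2,4,\dots,R/2).
$$

These sets are disjoint. The points outside them lie in $Z_1$, which has size $O(\kappa)$. Delete those points.

The set $Y_R$ is flat by Lemma A.6. For $r<R$, we have $Y_r\subseteq\Omega_r$ and $|Y_r|\le|Z_{2r}|=O(rb)$. Lemma A.5 partitions $Y_r$ into flat pieces while cutting $O(b)$ edges. An edge between two different sets $Y_r$ belongs to one of the boundaries $\partial Z_r$, and each of those has size $O(b)$.

Altogether $O(b\log2R)$ edges join different pieces. Delete one end of each. Every walk in the remaining set stays inside one flat piece, so the remaining set is flat. Hence

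$$
\delta=O(b\log2R)=O\big(\kappa\log^2(2\kappa)\big).
$$

For the converse, the two walks from $x$ that define $a_i^ta_j^tx$ and $a_j^ta_i^tx$ have $4t+1$ positions in total. Each position is the image of $x$ under a fixed permutation. For all but $(4t+1)\delta$ starting points, both walks stay in an optimal flat set, and so they end at the same point. Lemma 2.1 gives $\operatorname{rank}[P_{a_i}^t,P_{a_j}^t]\le5t\delta$. Since $\nu$ vanishes on permutation matrices, $\kappa\le\max\{1,5\delta\}$. ∎
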